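\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}

\begin{document}

\title{On the Brownian Approximation of\\
       Compound Poisson Type Likelihood Ratios:\\
       an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two limiting likelihood ratios are common in change-point problems: the
exponential of a two-sided compound Poisson process, and the exponential of a
two-sided Brownian motion with drift. Dachian and Negri proved that the first,
suitably rescaled, tends to the second when the size of the change goes to
zero, and that the laws and all the moments of the associated Bayesian and
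maximum likelihood estimators converge as well. We give a short proof of their
theorem in full generality. It needs neither a tightness criterion nor the
general theorems of Ibragimov and Khasminskii. Doob's inequality places the
whole trajectory under a random exponential envelope, and this one bound serves
for the process and for both estimators. Explicit exponential tail bounds for
the estimators come out of the same argument.
\end{abstract}

\section{Introduction}

This work concerns the limit objects of non-regular parametric estimation. In
the method of Ibragimov and Khasminskii~\cite{IKh}, the asymptotic behavior of
the estimators is read off from the weak limit of the normalized likelihood
ratio. For change-point type models this limit varies from one model to
another, and the laws of its functionals are seldom explicit. It is therefore
useful to know when one limit can be replaced by a more tractable one.

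Dachian~\cite{D} obtained such an approximation for a Poisson type likelihood
ratio, and Dachian and Negri~\cite{DN} for a compound Poisson type one. Related
Brownian approximations for threshold models were later studied by Yu and
Phillips~\cite{YP} and by Li, Ling, Tong and Yang~\cite{LLTY}. Our purpose is
to simplify the proof of the main theorem of~\cite{DN}. We begin with the two
processes involved.

\subsection*{The process \boldmath$Z_{\gamma,f}$}

Let $\varepsilon$ be a random variable with a strictly positive density $f$ on
$\RR$. Take copies $\varepsilon_k^\pm$, $k\geq1$, of $\varepsilon$ and unit
rate Poisson processes $\Pi_\pm$, all mutually independent. For $\gamma>0$ put
$$
Z_{\gamma,f}(\pm x)=\prod_{k=1}^{\Pi_\pm(x)}
\frac{f(\varepsilon_k^\pm\pm\gamma)}{f(\varepsilon_k^\pm)}\,,\qquad x\geq0,
$$
an empty product being $1$. Let $\xi_{\gamma,f}^-$ and $\xi_{\gamma,f}^+$ be
the infimum and the supremum of the set where $Z_{\gamma,f}$ is maximal, and
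let
$$
\zeta_{\gamma,f}=\frac{\int_\RR x\,Z_{\gamma,f}(x)\,dx}
{\int_\RR Z_{\gamma,f}(x)\,dx}\,,\qquad
\xi_{\gamma,f}^\alpha=\alpha\,\xi_{\gamma,f}^-+(1-\alpha)\,\xi_{\gamma,f}^+,
\quad\alpha\in[0,1].
$$
Up to scale, these variables are the limiting errors of the Bayesian and of the
maximum likelihood estimators in two-phase regression (Koul and Qian~\cite{KQ})
and, for Gaussian $f$, in threshold autoregression (Chan and
Kutoyants~\cite{CK}). We write $B_{\gamma,f}$ and $M_{\gamma,f}^\alpha$ for
their second moments, and
$E_{\gamma,f}^\alpha=B_{\gamma,f}/M_{\gamma,f}^\alpha$ for the relative
efficiency.

\subsection*{The process \boldmath$Z_0$}

With $W$ a standard two-sided Brownian motion, put
$Z_0(x)=e^{W(x)-|x|/2}$. This is the limiting likelihood ratio for a
discontinuous signal in white noise~\cite[Chapter~7.2]{IKh}. Almost surely,
$Z_0$ has a single point of maximum $\xi_0$ (see, for
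instance,~\cite[Lemma~2.6]{KP}). We also put
$\zeta_0=\int_\RR xZ_0(x)\,dx\big/\int_\RR Z_0(x)\,dx$. The value
$\eb\xi_0^2=26$ is due to Terent'yev~\cite{Ter}. The value
$\eb\zeta_0^2=16\,\zeta(3)$, where $\zeta(3)=\sum_{n\geq1}n^{-3}$, is due to
Rubin and Song~\cite{RS}.

\subsection*{The results of the present paper}

We reprove Theorem~1 of~\cite{DN}, stated below as Theorem~\ref{T1}. The
original proof goes through five lemmas, which rely on local asymptotic
normality and on the Cram\'er--Lundberg bound. It then treats the Bayesian
estimator by~\cite[Theorem~1.10.2]{IKh}, the convergence on bounded intervals
by~\cite[Theorem~6.5.5]{GS}, and the whole line and the maximum likelihood
estimator by a further argument from~\cite{IKh}.

None of these results is used here. If $X$ is the rescaled process, then
$X^{1/2}$ divided by its mean is a martingale on each half-line, which gives at
once
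$$
X(y)\leq G\,e^{-|y|/5}\quad\text{for all }y\in\RR,\qquad\text{where}\quad
\pb\{G>t\}\leq2t^{-1/2}.
$$
Thanks to this envelope, finitely many values of $X$ approximate both the
trajectory on the whole line and the two integrals in the Bayesian estimator.
Together with a lower bound for $\int X$, the envelope also bounds both
estimators path by path, and this settles the moments.

The ingredients have precedents. Golubev and Spokoiny~\cite{GSp} control the
maximum likelihood estimator through a supremum of the same kind as $G$. Our
lower bound for $\int X$ is a variant of an estimate
in~\cite[Chapter~1.5]{IKh}, and exponential moments of variables such as
$\zeta_0$ were considered by Novikov and Kordzakhia~\cite{NK}. The expansion in
the square root of the likelihood ratio goes back to Le~Cam~\cite{LC}. That
finite-dimensional convergence can force functional convergence is known from
Skorohod~\cite{Sk} for L\'evy processes, and from Loynes~\cite{Loy} and
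Aldous~\cite{Ald} for martingales; the case we need is proved directly in
Lemma~\ref{L3}. Our contribution is to make one envelope carry all the parts of
the theorem.

Section~\ref{MR} states the theorem and derives it from three lemmas, which are
proved in Section~\ref{PL}.

\section{Asymptotics of \boldmath$Z_{\gamma,f}$}
\label{MR}

\subsection*{Regularity assumptions}

We assume that for some $\psi\in L^2(\RR)$ with
$I=4\int_\RR\psi^2(x)\,dx>0$,
\begin{equation}
\label{dqm}
\int_\RR\Bigl(\sqrt{f(x+h)}-\sqrt{f(x)}-h\,\psi(x)\Bigr)^2dx=o(h^2),
\qquad h\to0.
\end{equation}
This is part of the standing assumptions of~\cite{DN}. Dachian and Negri point
out that one may instead assume only that, for some $I>0$ and all $t\in\RR$,
\begin{equation}
\label{lan}
\lim_{\gamma\to0}\Bigl(\eb\,
e^{it\ln\frac{f(\varepsilon+\gamma)}{f(\varepsilon)}}\Bigr)^{1/\gamma^2}
=e^{-I(it+t^2)/2}.
\end{equation}
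We cover this variant too. Either assumption enters only through
Lemma~\ref{L1}.

\subsection*{The asymptotics \boldmath$\gamma\to0$}

The density $f$ being fixed, we write $X_\gamma(y)=Z_{\gamma,f}(y/I\gamma^2)$
for $\gamma>0$, and $X_0=Z_0$. Weak convergence is denoted by $\Rightarrow$.

Let $\cD_0=\cD_0(-\infty,+\infty)$ be the space of c\`adl\`ag functions on
$\RR$ that vanish at infinity, with the Skorohod distance
$$
d(u,v)=\inf_\lambda\Bigl(\sup_y\bigl|u(y)-v(\lambda(y))\bigr|
+\sup_y\bigl|y-\lambda(y)\bigr|\Bigr),
$$
where $\lambda$ runs over the increasing homeomorphisms of $\RR$. This space is
separable, $d$ is at most the uniform distance, and convergence to a continuous
limit is uniform. A step function is regarded as an element of $\cD_0$ through
its right-continuous version; this affects none of the variables defined above.

\begin{theorem}
\label{T1}
Assume~\eqref{dqm} or~\eqref{lan}, and let $\gamma\to0$. Then
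$X_\gamma\Rightarrow Z_0$ in $\cD_0$. For every $\alpha\in[0,1]$ we have
$I\gamma^2\zeta_{\gamma,f}\Rightarrow\zeta_0$ and
$I\gamma^2\xi_{\gamma,f}^\alpha\Rightarrow\xi_0$, and for every $k>0$
$$
I^k\gamma^{2k}\,\eb\zeta_{\gamma,f}^k\to\eb\zeta_0^k,\qquad
I^k\gamma^{2k}\,\eb(\xi_{\gamma,f}^\alpha)^k\to\eb\xi_0^k.
$$
Consequently $I^2\gamma^4B_{\gamma,f}\to16\,\zeta(3)$,
$I^2\gamma^4M_{\gamma,f}^\alpha\to26$ and
$E_{\gamma,f}^\alpha\to8\,\zeta(3)/13$.
\end{theorem}

For non-integer $k$, the power of a negative number may be read with any fixed
branch, or as the power of its absolute value.

Apart from basic facts on characteristic functions, continuous mappings and
uniform integrability, we use two textbook results.

\begin{itemize}
\item\emph{Doob's inequality.} If $N$ is a nonnegative right-continuous
submartingale and $t>0$, then
$\pb\{\sup_{0\leq y\leq h}N(y)>t\}\leq\eb N(h)/t$.
\item\emph{The approximation theorem}~\cite[Theorem~3.2]{Bil}. Consider random
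elements of a separable metric space with distance $\rho$. Suppose that
$U_{\gamma,m}\Rightarrow U_{0,m}$ as $\gamma\to0$ for each $m$, that
$U_{0,m}\Rightarrow U_0$ as $m\to\infty$, and that
$\lim_m\limsup_{\gamma\to0}\pb\{\rho(U_\gamma,U_{\gamma,m})>\delta\}=0$ for
each $\delta>0$. Then $U_\gamma\Rightarrow U_0$.
\end{itemize}

For each $\gamma\geq0$, the two processes $\ln X_\gamma(\pm y)$, $y\geq0$, are
independent, start at $0$ and have stationary independent increments. Put
$r_h=\sqrt{f(\varepsilon+h)/f(\varepsilon)}$. Let $y\geq0$, and let $z$ be
complex with $0\leq\operatorname{Re}z\leq1$. The generating functions of the
Poisson and Gaussian laws give, for $\gamma>0$,
\begin{equation}
\label{mellin}
\eb X_\gamma^z(\pm y)=
\exp\Bigl\{y\,\frac{\eb\,r_{\pm\gamma}^{2z}-1}{I\gamma^2}\Bigr\},\qquad
\eb X_0^z(\pm y)=\exp\Bigl\{y\,\frac{z(z-1)}2\Bigr\}.
\end{equation}
Here $\eb\,r_h^2=1$ and
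$\eb\,r_h=\int_\RR\sqrt{f(x)f(x+h)}\,dx=\eb\,r_{-h}$. So for all $\gamma\geq0$
and $y\in\RR$ we have
$$
\eb X_\gamma(y)=1,\qquad\eb X_\gamma^{1/2}(y)=e^{-\kappa_\gamma|y|},
$$
where $\kappa_\gamma=(1-\eb\,r_\gamma)/I\gamma^2$ for $\gamma>0$, and
$\kappa_0=1/8$. By the independence and stationarity of the increments,
\begin{equation}
\label{mart}
X_\gamma(\pm y)\ \text{ and }\ e^{\kappa_\gamma y}X_\gamma^{1/2}(\pm y),
\quad y\geq0,\quad\text{are martingales with mean }1.
\end{equation}

\begin{lemma}
\label{L1}
As $\gamma\to0$, we have $\kappa_\gamma\to1/8$, and $X_\gamma$ tends to $X_0$
in the sense of finite-dimensional distributions.
\end{lemma}

From now on $0\leq\gamma\leq\gamma_0$, where $\gamma_0>0$ is such that
$1/10\leq\kappa_\gamma\leq1/4$ on this range. The next lemma bounds the
envelope from above and the total mass from below.

\begin{lemma}
\label{L2}
Let $G_\gamma=\sup_{y\in\RR}e^{|y|/5}X_\gamma(y)$ and
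$J_\gamma=\int_\RR X_\gamma(y)\,dy$. For all $t>0$,
$$
\pb\{G_\gamma>t\}\leq2t^{-1/2}\qquad\text{and}\qquad\pb\{J_\gamma<t\}\leq4t.
$$
\end{lemma}

In particular $G_\gamma$ is almost surely finite, so $X_\gamma$ belongs to
$\cD_0$ and all the variables in the theorem are well defined.

For an integer $m\geq1$, let $y_m$ be the number $y$ rounded towards zero to a
multiple of $1/m$. Put $X_{\gamma,m}(y)=X_\gamma(y_m)$ if $|y|<m$, and
$X_{\gamma,m}(y)=0$ otherwise.

\begin{lemma}
\label{L3}
Let $R_{\gamma,m}=\sup_{y\in\RR}e^{|y|/10}\,|X_\gamma(y)-X_{\gamma,m}(y)|$. For
all $\delta>0$,
$$
\lim_{m\to\infty}\limsup_{\gamma\to0}\pb\{R_{\gamma,m}>\delta\}=0
\qquad\text{and}\qquad\lim_{m\to\infty}\pb\{R_{0,m}>\delta\}=0.
$$
\end{lemma}

We now deduce Theorem~\ref{T1} from these lemmas.

\medskip
\noindent\emph{The process.} Equip $\cD_0\times\RR\times\RR$ with the sum
$\rho$ of the three distances. Let
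$$
U_\gamma=\Bigl(X_\gamma,\ \int_\RR X_\gamma(y)\,dy,\
\int_\RR yX_\gamma(y)\,dy\Bigr),
$$
and let $U_{\gamma,m}$ be the same triple formed from $X_{\gamma,m}$. The
latter is a continuous function of finitely many values of $X_\gamma$, so
$U_{\gamma,m}\Rightarrow U_{0,m}$ by Lemma~\ref{L1}. Moreover,
$$
\rho(U_\gamma,U_{\gamma,m})\leq
\Bigl(1+\int_\RR(1+|y|)\,e^{-|y|/10}\,dy\Bigr)R_{\gamma,m}.
$$
Lemma~\ref{L3} thus provides the other two hypotheses of the approximation
theorem, and $U_\gamma\Rightarrow U_0$. In particular,
$X_\gamma\Rightarrow Z_0$ in $\cD_0$.

\medskip
\noindent\emph{The estimators.} The variable $I\gamma^2\zeta_{\gamma,f}$ is the
third coordinate of $U_\gamma$ divided by the second. Since $J_0>0$, it
converges weakly to $\zeta_0$.

The variables $I\gamma^2\xi_{\gamma,f}^-$ and $I\gamma^2\xi_{\gamma,f}^+$ are
the values at $u=X_\gamma$ of the Borel functionals
$$
\inf\Bigl\{a:\sup_{y\leq a}u(y)=\sup_{y\in\RR}u(y)\Bigr\}\quad\text{and}\quad
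\sup\Bigl\{a:\sup_{y\geq a}u(y)=\sup_{y\in\RR}u(y)\Bigr\}.
$$
Let $u\in\cD_0$ be positive and continuous, with a single point of maximum
$\xi$. For each $\delta>0$ we have $\sup_{|y-\xi|\geq\delta}u(y)<u(\xi)$, and
this inequality survives small uniform perturbations of $u$. Hence both
functionals equal $\xi$ at $u$ and are continuous there. Almost every
trajectory of $Z_0$ is of this kind, so
$I\gamma^2\xi_{\gamma,f}^\alpha\Rightarrow\xi_0$ by the continuous mapping
theorem.

\medskip
\noindent\emph{The moments.} At a point of maximum $y$ of $X_\gamma$ we have
$1=X_\gamma(0)\leq X_\gamma(y)\leq G_\gamma e^{-|y|/5}$. Therefore
$|I\gamma^2\xi_{\gamma,f}^\alpha|\leq5\ln G_\gamma$. Next, Jensen's inequality
for the probability density $X_\gamma/J_\gamma$ gives
$$
e^{|I\gamma^2\zeta_{\gamma,f}|/10}
\leq\frac1{J_\gamma}\int_\RR e^{|y|/10}X_\gamma(y)\,dy
\leq\frac{20\,G_\gamma}{J_\gamma}\,.
$$
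By Lemma~\ref{L2}, for all $A>0$ and $0<\gamma\leq\gamma_0$,
\begin{align*}
\pb\bigl\{|I\gamma^2\xi_{\gamma,f}^\alpha|>A\bigr\}
&\leq\pb\bigl\{G_\gamma>e^{A/5}\bigr\}\leq2\,e^{-A/10},\\
\pb\bigl\{|I\gamma^2\zeta_{\gamma,f}|>A\bigr\}
&\leq\pb\bigl\{G_\gamma>e^{A/15}\bigr\}
+\pb\bigl\{J_\gamma<20\,e^{-A/30}\bigr\}\leq82\,e^{-A/30}.
\end{align*}
All positive powers of these two variables are thus uniformly integrable, and
their weak convergence implies that of all their moments. The case $k=2$ gives
the last assertion. Theorem~\ref{T1} is proved.

\section{Proofs of the lemmas}
\label{PL}

\subsection*{Proof of Lemma~\ref{L1}}

It is enough to show that
\begin{equation}
\label{goal}
\eb X_\gamma^z(y)\to\eb X_0^z(y)\qquad
\text{for }y\in\RR\text{ and }0\leq\operatorname{Re}z\leq1.
\end{equation}
Indeed, $z=1/2$ gives $\kappa_\gamma\to1/8$. Imaginary $z$ give the weak
convergence of each increment of $\ln X_\gamma$ on either half-line and hence,
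by independence, that of the finite-dimensional distributions.

For the standard Gaussian density, $I=1$ and
$\eb\,r_h^{2z}=e^{h^2z(z-1)/2}$, so~\eqref{goal} can be read
from~\eqref{mellin}. For any $f$ satisfying~\eqref{dqm}, fix $z$ and define a
function $q$ on $]0,\infty[$ by
$$
r^{2z}-1-z(r^2-1)=(r-1)^2q(r),\qquad q(1)=2z(z-1).
$$
It is continuous by Taylor's formula at $r=1$, and it is bounded because
$|r^{2z}|\leq1+r^2$. Condition~\eqref{dqm} says that
$(r_h-1)/h\to\psi(\varepsilon)/\sqrt{f(\varepsilon)}$ in mean square. So
$(r_h-1)^2/h^2$ converges in $L^1$ to a variable with mean $I/4$, while
$q(r_h)\to q(1)$ boundedly in probability. Since $\eb\,r_h^2=1$, we obtain
$$
\frac{\eb\,r_h^{2z}-1}{Ih^2}=\eb\,\frac{(r_h-1)^2}{Ih^2}\,q(r_h)
\to\frac{z(z-1)}2\,,\qquad h\to0.
$$
By~\eqref{mellin}, this proves~\eqref{goal} under~\eqref{dqm}.

\bigskip

Suppose now that~\eqref{lan} is assumed instead, and put
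$\varphi_\gamma(t)=\eb\,r_\gamma^{2it}$. Translation is continuous in
$L^1(\RR)$, so $\eb|r_\gamma^2-1|\to0$ and $\varphi_\gamma\to1$ locally
uniformly; powers and logarithms of $\varphi_\gamma$ are the principal ones.
With $n=\lfloor\gamma^{-2}\rfloor$, the characteristic functions
$\varphi_\gamma^n$ also have the limit~\eqref{lan}. Their convergence is
necessarily locally uniform, so their continuous logarithms
$n\ln\varphi_\gamma(t)$ tend to $-I(it+t^2)/2$. The same is then true of
$(\varphi_\gamma(t)-1)/\gamma^2$, and~\eqref{mellin} gives
$X_\gamma(y)\Rightarrow X_0(y)$ for $y\geq0$. These positive variables and
their limit all have mean $1$, so they are uniformly integrable along any
sequence $\gamma\to0$. This yields~\eqref{goal} for $y\geq0$. Finally, a shift
of the integration variable gives
$\eb\,r_{-\gamma}^{2z}=\eb\,r_\gamma^{2(1-z)}$. Hence
$\eb X_\gamma^z(-y)=\eb X_\gamma^{1-z}(y)$ for all $\gamma\geq0$, which
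yields~\eqref{goal} on the negative half-line.

\subsection*{Proof of Lemma~\ref{L2}}

If $G_\gamma>t$ then, since $\kappa_\gamma\geq1/10$, one of the two martingales
$e^{\kappa_\gamma y}X_\gamma^{1/2}(\pm y)$ of~\eqref{mart} exceeds $t^{1/2}$
somewhere. By Doob's inequality with $h\to\infty$, each does so with
probability at most $t^{-1/2}$. This is the first bound.

For the second, the inequality $a^2+(a-1)^2\geq1/2$ gives
$$
J_\gamma\geq\int_0^{4t}X_\gamma(y)\,dy
\geq2t-\int_0^{4t}\bigl(X_\gamma^{1/2}(y)-1\bigr)^2dy.
$$
As $\eb\bigl(X_\gamma^{1/2}(y)-1\bigr)^2=2-2e^{-\kappa_\gamma y}\leq y/2$, the
last integral has mean at most $4t^2$. By Markov's inequality, it exceeds $t$
with probability at most $4t$.

\subsection*{Proof of Lemma~\ref{L3}}

Let $\Delta_{\gamma,m}=\sup_{|y|<m}|X_\gamma(y)/X_\gamma(y_m)-1|$. Apply the
envelope at the point $y_m$ when $|y|<m$ (note that $|y_m|\geq|y|-1$), and at
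the point $y$ otherwise. This gives
$$
R_{\gamma,m}\leq2\,G_\gamma\bigl(\Delta_{\gamma,m}+e^{-m/10}\bigr).
$$
By Lemma~\ref{L2}, $G_\gamma$ is bounded in probability uniformly in $\gamma$.
So it suffices to prove the lemma with $\Delta_{\gamma,m}$ in place of
$R_{\gamma,m}$.

The function $g(x)=\max(|x-1|-\delta,0)$ is convex, so
$g\bigl(X_\gamma(\pm y)\bigr)$ are submartingales by~\eqref{mart}. There are
$m^2$ grid intervals on each side of the origin. The stationarity of the
increments of $\ln X_\gamma$ and Doob's inequality give
\begin{align*}
\pb\{\Delta_{\gamma,m}>2\delta\}
&\leq m^2\sum_\pm\pb\Bigl\{\sup_{0\leq y\leq1/m}
g\bigl(X_\gamma(\pm y)\bigr)>\delta\Bigr\}\\
&\leq\frac{m^2}\delta\sum_\pm\eb\,g\bigl(X_\gamma(\pm1/m)\bigr).
\end{align*}
Now $g(x)-x$ is bounded and continuous on $\RR_+$, and
$\eb X_\gamma(\pm1/m)=1$ for all $\gamma\geq0$. By Lemma~\ref{L1}, the last
expression therefore tends, as $\gamma\to0$, to its value at $\gamma=0$. Since
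$g(x)\leq\delta^{-5}(x-1)^6$, this value is at most
$$
2\,m^2\delta^{-6}\,\eb\bigl(Z_0(1/m)-1\bigr)^6=O(1/m).
$$
Here the sixth moment is $O(m^{-3})$, because $|e^s-1|\leq|s|\,e^{|s|}$ and
$\ln Z_0(1/m)$ is Gaussian with mean $-1/(2m)$ and variance $1/m$. Letting
$m\to\infty$ gives both assertions.

\end{document}
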